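# Polynomial-Time Robust Multiclass Linear Classification under Every Smoothed Subgaussian Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiclass linear classifiers are hard to learn robustly on worst-case data, and the known efficient agnostic learners assume Gaussian or log-concave marginals. We show that light tails and a small random perturbation can replace these assumptions. Let the marginal be an *arbitrary, unknown* subgaussian distribution on $\mathbb R^d$ convolved with $\mathcal N(0,\sigma^2I)$. Let the labels in $[k]$ be arbitrary, and let an adversary replace an $\eta$ fraction of the examples. For all fixed $\sigma,\mu>0$, we obtain error $(1+\mu)\mathrm{opt}+(2+\mu)\eta+\epsilon$ in time $\mathrm{poly}(d,k,1/\epsilon)$, with no regularity condition on the optimal classifier. The algorithm is also a tester-learner for this entire family of marginals, and it gives a polynomial-time approximation scheme for smoothed agnostic learning. The main ingredient is an efficient partition of any dense subsample into polynomially many regions, on which intersections of halfspaces have piecewise polynomial approximations of constant degree. We also give a fully polynomial-time *proper* learner with error $\widetilde O(k^2/\sigma^2)\,\mathrm{opt}+\epsilon$.

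## 1 Introduction

A $k$-class linear classifier ($k$-MLC) labels $x\in\mathbb R^d$ by $f(x)=\arg\max_{j\in[k]}(w_j\cdot x+c_j)$, with ties going to the smallest index. With clean labels, linear programming learns this class under every distribution. With noisy labels, the distribution-free problem is hard under standard assumptions already for $k=2$ [Dan16, Tie23]. Efficient robust learners must therefore assume something about the marginal.

**Definition 1.1 (Robust Learning of MLCs).** Let $D$ be a distribution on $\mathbb R^d\times[k]$ with marginal $D_x$. Write $\mathrm{err}(h)=\Pr_D[h(x)\ne y]$, and let $\mathrm{opt}$ be the infimum of $\mathrm{err}(f)$ over $k$-MLCs. An *$\eta$-corrupted sample* consists of $n$ i.i.d. examples from $D$, of which an adversary, after seeing them all, replaces at most $\eta n$ by arbitrary labeled points. The learner must output a hypothesis with small error. The case $\eta=0$ is agnostic learning.

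For $k=2$, error $O(\mathrm{opt})+\epsilon$ is achievable under Gaussian marginals [DKS18] and, for homogeneous halfspaces, under isotropic log-concave ones [ABL17]. Daniely [Dan15] gave an approximation scheme on the sphere.

The case of general $k$ is more recent. Under Gaussian marginals, [DIKZ25] obtains $O(\mathrm{opt})+\epsilon$ in time $\mathrm{poly}(d)2^{\mathrm{poly}(k/\epsilon)}$. Diakonikolas, Iakovidis and Ma [DIM26] obtain $\widetilde O(k^{3/2}\sqrt{\mathrm{opt}})+\epsilon$ in polynomial time. They leave open the best polynomial-time error, the extension to broader distributions, and proper learning. Under log-concave marginals, Diakonikolas, Kane and Ma [DKM26] reach $\widetilde O(k\,\mathrm{opt})+\epsilon$ in polynomial time and $O(k)\,\mathrm{opt}+\epsilon$ in quasi-polynomial time. For Boolean multi-index models, quasi-polynomial approximation schemes are known under log-concave marginals [DKM26] and under marginals whose rare events are controlled by those of a Gaussian [DIKM26].

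Each of these results needs a highly structured reference measure. The smoothed model of [CKKMS24] allows any subgaussian marginal, but its best algorithm takes time $d^{\widetilde O(1/\sigma^2)\log(1/\epsilon)}$ for a single halfspace [KW25]. This raises the following question.

> *Does a small random perturbation of an arbitrary light-tailed distribution make robust multiclass classification possible in polynomial time, with nearly optimal error?*

We prove that it does.

**Definition 1.2 (Smoothed Marginal).** A random vector $x_0$ is *subgaussian* if $\Pr[|u\cdot x_0|>s]\le2e^{-s^2/2}$ for all unit $u$ and all $s>0$. For $\sigma\in(0,1]$, a distribution is *$\sigma$-smoothed* if it is the law of $x_0+\sigma g$, where $x_0$ is subgaussian and $g\sim\mathcal N(0,I)$ is independent of $x_0$.

The learner sees neither $x_0$ nor $g$, and the label may depend on both. The family includes mixtures of exponentially many Gaussians, such as the perturbed hypercube, which for small $\sigma$ is far from log-concave. The standard Gaussian is the case $x_0=0$, $\sigma=1$.

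**Theorem 1.3 (Robust Learner under Smoothed Marginals).** *Let $\sigma,\mu\in(0,1]$ and $\epsilon\in(0,1/2)$, and let $D_x$ be $\sigma$-smoothed. There is an algorithm that takes an $\eta$-corrupted sample of size $n=(dk/\epsilon)^{\mathrm{poly}(1/(\sigma\mu))}$, runs in time $\mathrm{poly}(n)$, and with probability at least $0.99$ outputs $h:\mathbb R^d\to[k]$ with*
$$\mathrm{err}(h)\le(1+\mu)\,\mathrm{opt}+(2+\mu)\,\eta+\epsilon .$$

Neither the approximation factor nor the exponent depends on $k$. To our knowledge, no polynomial-time constant-factor guarantee was known for this family of marginals, even for $k=2$ and $\eta=0$.

Neither half of Definition 1.2 can be dropped. Shrinking a distribution on the hypercube makes it subgaussian, and enlarging it makes the perturbation irrelevant, so in both cases distribution-free hardness applies. Moreover, statistical query (SQ) algorithms need the exponent to grow polynomially in $1/\mu$, even for Gaussian halfspaces [DKPZ21].

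The learner can add the perturbation itself, and it can detect when its assumption fails in a harmful way.

**Corollary 1.4 (Smoothed Agnostic and Testable Learning).** *Let $\eta=0$. The following hold with the complexity of Theorem 1.3.*

1. *For every subgaussian $D_x$, one can find with probability $0.99$ a randomized hypothesis with error at most $(1+\mu)\mathrm{opt}_\sigma+\epsilon$, where $\mathrm{opt}_\sigma=\inf_f\Pr[f(x+\sigma g)\ne y]$.*
2. *There is an algorithm that, for every distribution $D$, with probability $0.99$ either rejects or outputs a hypothesis with error at most $(1+\mu)\mathrm{opt}+\epsilon$. If $D_x$ is $\sigma$-smoothed, it accepts with probability $0.99$.*

In part 1, taking $\mu=0$ would require SQ complexity $d^{\Omega(\log(1/\epsilon))}$ [DK26]. Thus an arbitrarily small multiplicative slack removes that barrier.

Our last result addresses the question of [DIM26] on proper learning.

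**Theorem 1.5 (Proper Learner).** *Let $\eta=0$ and let $D_x$ be $\sigma$-smoothed. In time $\mathrm{poly}(d,k,1/\epsilon,1/\sigma)$ one can find, with probability $0.99$, a $k$-MLC with error $O\big(k^2\sigma^{-2}\log^2(k/(\epsilon\sigma))\big)\,\mathrm{opt}+\epsilon$.*

**Relation to Earlier Techniques.** The plan of boosting a learner that partitions a dense subsample comes from [DKM26]. There, cells are compared with a reference measure, and finding a discrepancy takes quasi-polynomial time. Our partition uses no reference measure and takes polynomial time. Related structural decompositions appear in [Eld20, Wan26].

The idea of applying Talagrand's comparison theorem to pseudo-expectations is due to [DHPT25], and Lemma 2.2 extends it to rare subsets. We also borrow polynomial bump functions from list-decodable regression [KKK19], the Gaussian-shift proof of the dual Sudakov inequality [LT91], iterative filtering [DKS18, KSTV25], and the game view of boosting [FS96]. Our hypothesis generalizes the pairwise classifier of [DIM26] to small sets of labels.

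**Preliminaries and Notation.** We write $\|\cdot\|$ for the Euclidean norm, $P_H$ for the orthogonal projection onto $H$, and $g$ for a standard Gaussian vector. Let $K\ge1$ be the universal constant of Lemma 2.2. Sections 2 and 3 use the parameters
$$t=\lceil2+2/\mu\rceil,\quad \alpha=\frac1{3t^3},\quad \delta=\frac{\sigma\alpha^2}{64},\quad \kappa=\frac{\alpha\delta^2}{10^4K^2},\quad \tau=\frac{400}{\sigma\alpha\kappa},\quad \delta_0=\frac1{3\tau},$$
and the least even integer $m\ge(1000Kt\tau/\alpha)^2$. These depend only on $\sigma$ and $\mu$. We also set
$$p=\frac{\epsilon}{k^t},\quad r=\Big\lceil\log_2\frac{16}{\epsilon p\alpha^2}\Big\rceil,\quad \zeta=\Big(\frac\alpha4\Big)^{2r+2},\quad \rho=3\sqrt{d/\epsilon},\quad p_0=p\zeta\rho^{-m},\quad R=\ln\frac1{\epsilon p_0}.$$
Then $r\le R=\mathrm{poly}(1/(\sigma\mu))\log(dk/\epsilon)$. In those sections, *polynomial* means at most $(dk/\epsilon)^{\mathrm{poly}(1/(\sigma\mu))}$, independently of $n$. Running times carry an extra factor $\mathrm{poly}(n)$.

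As is customary, we use real arithmetic and treat convex programs as solved exactly. Inverse-polynomial accuracy suffices after adjusting constants.

## 2 Regular Partitions of Dense Subsamples

Boosting may concentrate on a $p$ fraction of the sample, chosen by the noise. Such a subsample can have large moments, and it can lie in a very thin slab. Either defect makes the degree of a polynomial approximation grow with $1/p$. This section removes both. Throughout, sample points of norm greater than $\rho$ have been deleted.

**Definition 2.1 (Density and Witnesses).** A distribution $\nu$ on the sample is *$a$-dense* if no example has mass above $1/(an)$. A *witness* is a set $X$ of at least $p_0n$ sample points contained in some $Z\in\mathcal Z$ such that $D_x(Z)\le\epsilon|X|/n$ for every $\sigma$-smoothed $D_x$.

Here $\mathcal Z$ consists of the intersections of $r$ slabs and the sets (4) and (8) in Appendix B. It has polynomial VC dimension by Fact A.4. A witness will consist almost entirely of corrupted points, so finding one is progress. The algorithms in this section assume nothing about how the sample was generated.

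**Controlling Moments.** Large moments can be attributed to a short component of each point.

**Lemma 2.2 (Short-Vector Decomposition).** *Let $\nu$ be $p\zeta$-dense and let $m'\in\{2,m\}$. In polynomial time one can find a witness, or write each point as $x=x'+x''$ so that $\|x''\|\le K\sqrt R$ and*
$$\|v\cdot x'\|_{L^{m'}(\nu)}\le2K\sqrt{m'}\,\|v\|\qquad\text{for all }v.$$

The short component can then be handled by enumeration, at cost $e^{O(R)}$.

**Lemma 2.3 (Sampling a Net).** *Let $\mathcal C$ be a compact convex subset of the unit ball of $\mathbb R^N$. Let $|\cdot|$ be a seminorm with $\mathbf E|g|\le\Gamma$, and let $0<\xi\le\Gamma$. With probability $1-\vartheta$, one obtains a $\xi$-net of $\mathcal C$ in $|\cdot|$ from $e^{O(\Gamma^2/\xi^2)}(N+\log(1/\vartheta))$ computations of a nearest point of $\mathcal C$.*

This is the only randomized step. We choose $\vartheta$ so that all of the polynomially many calls succeed with probability $0.999$, and we condition on that event.

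**Lifting Thin Slabs.** When we restrict to a slab, we append its rescaled defining function as a new coordinate. Given affine functions $\ell_1,\dots,\ell_j$ with $j\le r$, put
$$z(x)=(x,\ell_1(x),\dots,\ell_j(x)).$$
Let $J$ be the linear part of $z$, and let $V$ be the range of $J$. We use this lift only where all $|\ell_i|\le1$, so $\|z\|\le\rho':=\rho+\sqrt r$.

Since $J^\top$ maps $V$ onto $\mathbb R^d$, every nonconstant affine function of $x$ is a positive multiple of $u\cdot z-\theta$ for some unit $u\in V$. A *$w$-slab* is a set $\{|u\cdot z-\theta|\le w\}$ with such a $u$. To *append* a $\delta$-slab is to set $\ell_{j+1}=(u\cdot z-\theta)/\delta$.

Lemma 2.2 gives $z=z'+z''$, where $z'=(x',0)$ and $\|z''\|\le2K\sqrt R$. Take $m'=m$, and apply Lemma 2.3 to the unit ball with $|v|=\|v\cdot z''\|_{L^m(\nu)}$, $\Gamma=2K\sqrt{Rm}$ and $\xi=\sqrt m$. This yields a polynomial-size list $\mathcal L$ of vectors of norm at most $1$ such that
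$$\text{every unit }u\text{ has some }s\in\mathcal L\text{ with }\ \|(u-s)\cdot z\|_{L^m(\nu)}\le5K\sqrt m. \tag{1}$$

Each appended slab lowers our bound on the probability of the region by a fixed factor, even if the slab is nearly parallel to an earlier one.

**Lemma 2.4 (Volume Decay).** *For any $\delta>0$, the intersection of $r$ successively appended $\delta$-slabs has mass at most $(\sqrt e\,\delta/\sigma)^r$ under every $\sigma$-smoothed distribution.*

The main technical step is to find thin slabs efficiently.

**Lemma 2.5 (Slab Finder).** *Let $\nu$ be $p\zeta$-dense and supported where all $|\ell_i|\le1$. In polynomial time one can do one of the following:*

1. *find a witness;*
2. *find a $\delta$-slab of $\nu$-mass at least $\alpha/2$;*
3. *correctly declare $\nu$ **regular**, meaning that every $\delta_0$-slab has mass below $\alpha$, and return a list satisfying (1).*

The proof relaxes the search for a slab to a semidefinite program and maximizes a log-determinant of the second-moment matrix. If that matrix has nearly low rank, its top eigenspace locates every true solution. This space has dimension $O_{\sigma,\mu}(R)$, so it can be searched. Otherwise the relaxed solution is spread over many directions. Gaussian concentration then shows that the points supporting it form a witness.

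> **Algorithm 1: Partition.** A node is a region together with a lift. The root is $\mathbb R^d$ with $z(x)=x$. Process a node $S$ of depth $j$ as follows.
>
> 1. If $\nu(S)<\zeta$, discard $S$ and stop.
> 2. If $j=r$, return the sample points in $S$ as a witness.
> 3. Apply Lemma 2.5 to $\nu$ conditioned on $S$.
>    - If it finds a witness, return it.
>    - If it declares regularity, make $S$ a *leaf* and stop.
>    - If it finds a slab $A$, create the child $S\cap A$ with $A$ appended. Replace $S$ by $S\setminus A$, keep its lift, and go to Step 1.

**Theorem 2.6 (Approximation on Dense Subsamples).** *Let $\nu$ be $p$-dense. In polynomial time one can find a witness, or a polynomial-size family $\mathcal F$ of functions $\mathbb R^d\to[-1,1]$ with the following properties.*

1. *Each function is computed by polynomially many arithmetic operations and comparisons.*
2. *The indicator of any intersection of at most $t$ open or closed halfspaces is within $t^{-2}$, in $L^1(\nu)$, of a linear combination of $\mathcal F$ whose coefficients have $\ell_1$ norm at most a fixed polynomial $\Lambda\ge1$.*

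The results of this section are proved in Appendix B.

## 3 Boosting over Small Label Sets: Proof of Theorem 1.3

Summing pairwise errors, as in [DIM26], can charge one noisy example $k-1$ times. We instead give each example one unit of weight, shared among all its comparisons. Comparing up to $t$ labels at once then brings the approximation factor down to $1+O(1/t)$.

**Local Scores and Rounding.** Let $\mathcal T$ be the family of nonempty subsets of $[k]$ of size at most $t$, so $|\mathcal T|\le k^t$. A *score system* assigns to each $T\in\mathcal T$ a function $F_T:\mathbb R^d\to\mathbb R^T$ whose coordinates sum to $1$. The coordinates may be negative. Define $q_j(x)=\min_{T\ni j}F_T(x)_j$.

**Lemma 3.1 (Rounding).** *Given a score system and labeled points $(x_i,y_i)$, one can efficiently find a classifier with at most $(1+\mu)\sum_i(1-1/t-q_{y_i}(x_i))_+$ mistakes on them.*

*Proof.* Let $\pi_j$ be $(q_j-1/t)/(1-2/t)$ clipped to $[0,1]$, and let $U=\{j:q_j>1/t\}$. Every $T\in\mathcal T$ satisfies $\sum_{j\in T}q_j\le1$. Hence $|U|<t$, and so $\sum_{j\in U}q_j\le1$. If $|U|\ge2$, then $\sum_j\pi_j\le(1-|U|/t)/(1-2/t)\le1$. If $|U|\le1$, clipping gives the same bound.

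Let $h_\theta(x)$ be the least $j$ with $\pi_1+\dots+\pi_j>\theta$, or $k$ if there is none. For uniform $\theta\in[0,1)$,
$$\Pr[h_\theta(x)\ne y]\le1-\pi_y\le\frac{(1-1/t-q_y)_+}{1-2/t}\le(1+\mu)(1-1/t-q_y)_+ .$$
Choose the best $\theta$ by checking the breakpoints on the given points. ∎

**Learning the Scores.** Example $i$ has a weight vector in
$$\Omega_i=\Big\{(\omega_{i,T})_{T\ni y_i}:\ \omega_{i,T}\ge0,\ \sum_T\omega_{i,T}\le1\Big\}.$$
We set $\omega_{i,T}=0$ when $y_i\notin T$. Fix a label $j_T$ in each $T$, and write $e_j$ for the standard basis vectors.

> **Algorithm 2: Multiclass Learning.** Delete the points of norm above $\rho$. Starting from $\omega=0$, repeat Steps 1–4 for $O(k^tt^2\Lambda^2/\epsilon^2)$ rounds.
>
> 1. For each $T$ with $|T|=1$ or $\sum_i\omega_{i,T}<pn$, set $G_T=e_{j_T}$.
> 2. For each other $T$, apply Theorem 2.6 to the $p$-dense distribution $\nu\propto\omega_{\cdot,T}$. If it returns a witness, delete the witness and restart the algorithm.
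> 3. Otherwise, let $G_T$ maximize $\mathbf E_\nu[G(x)_y]$ among the functions $G=e_{j_T}\pm t\Lambda\varphi\,(e_j-e_{j_T})$ with $\varphi\in\mathcal F$ and $j\in T$.
> 4. Update each $\omega_i$ by online projected gradient ascent on the payoff $\sum_T\omega_{i,T}(1-1/t-G_T(x_i)_{y_i})$.
>
> Let $F_T$ be the average of $G_T$ over the rounds. Output the classifier of Lemma 3.1.

The symbol $n$ always denotes the original sample size. There are at most $1/p_0$ restarts.

**Lemma 3.2 (Empirical Guarantee).** *If a $k$-MLC $f$ makes $M_f$ mistakes on the surviving points, then the output makes at most $(1+\mu)(M_f+2\epsilon n)$ mistakes on them.*

*Proof.* Let $f_T$ be $f$ with its argmax restricted to $T$. Each class of $f_T$ is an intersection of fewer than $t$ halfspaces, and
$$e_{f_T(x)}=e_{j_T}+\sum_{j\in T\setminus\{j_T\}}\mathbb 1\{f_T(x)=j\}\,(e_j-e_{j_T}).$$
Replace each indicator by its approximation from Theorem 2.6. This changes the expected $y$-th coordinate by at most $1/t$, and it produces a convex combination of the candidates in Step 3. Therefore $\mathbf E_\nu[G_T(x)_y]\ge\Pr_\nu[f_T(x)=y]-1/t$.

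The sets handled in Step 1 contribute at most $k^tpn=\epsilon n$ to the total payoff. If $f(x_i)=y_i\in T$, then $f_T(x_i)=y_i$. So in every round the total payoff is at most
$$\sum_{i,T}\omega_{i,T}\,\mathbb 1\{f_T(x_i)\ne y_i\}+\epsilon n\le M_f+\epsilon n. \tag{2}$$

Each $\Omega_i$ has diameter at most $\sqrt2$, and the gradients have norm $O(k^{t/2}t\Lambda)$. By Fact A.5, the average regret is at most $\epsilon$ per example. The best fixed $\omega_i$ has average payoff $(1-1/t-q_{y_i}(x_i))_+$. Together with (2), this gives
$$\sum_i(1-1/t-q_{y_i}(x_i))_+\le M_f+2\epsilon n. \tag{3}$$
Now apply Lemma 3.1. ∎

*Proof of Theorem 1.3.* The output is evaluated by an arithmetic program of polynomial size, independent of $n$. By Fact A.4, the error sets of all possible outputs form a class of polynomial VC dimension. Also $\mathbf E\|x\|^2\le5d$, so $\Pr[\|x\|>\rho]\le\epsilon$.

Fix $f^*$ with $\mathrm{err}(f^*)\le\mathrm{opt}+\epsilon$. For a large enough polynomial $n$, with probability $0.999$ the clean sample has the following properties.

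- (a) Every $Z\in\mathcal Z$ has empirical mass at most $D_x(Z)+\epsilon p_0$.
- (b) The empirical errors of $f^*$ and of every possible output are within $\epsilon$ of their true errors.
- (c) At most $2\epsilon n$ points have norm above $\rho$.

By (a), a witness $X$ contains at most $2\epsilon|X|$ uncorrupted points. The deleted witnesses are disjoint, so by (c) at most $4\epsilon n$ uncorrupted points are deleted in total.

By Lemma 3.2, $h$ makes at most $(1+\mu)(\mathrm{opt}+\eta+4\epsilon)n$ mistakes on the survivors. At most $(\eta+4\epsilon)n$ clean examples are missing from the survivors. Hence (b) gives
$$\mathrm{err}(h)\le(1+\mu)\mathrm{opt}+(2+\mu)\eta+13\epsilon.$$
Rescaling $\epsilon$ completes the proof. ∎

*Proof of Corollary 1.4.* For part 1, apply Theorem 1.3 to the law of $(x+\sigma g,y)$, whose optimum is $\mathrm{opt}_\sigma$, and predict $h(x+\sigma g)$.

For part 2, reject if a witness is found or if (c) fails. Lemma 3.2 and (b) hold for every distribution, which gives soundness. If $D_x$ is $\sigma$-smoothed, then (c) holds with high probability, and (a) rules out witnesses because no point is corrupted. ∎

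## 4 Proper Learning via Lifted Means

To output an MLC, we run the ellipsoid method over its parameters. Let $S$ be the largest set of current mistakes that share a true label $i$ and a predicted label $j$. At the mean of any subset of $S$, the current classifier scores $j$ at least as high as $i$. We need a subset at whose mean the optimal classifier strictly prefers $i$.

The mean of $S$ itself may fail. The clean points can lie so close to the optimal boundary that a few noisy points outweigh them. We therefore append slabs while some lifted direction has small variance. By Lemma 2.4, this stops before half of $S$ is lost. On the remaining set, every affine function has mean absolute value comparable to its effective range, up to a factor $\widetilde O(\sigma^{-2})$. A small enough fraction of noisy points then cannot change the sign of its mean. Appendix C gives the proof of Theorem 1.5.

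## 5 Conclusions and Limitations

Subgaussian tails and a constant amount of Gaussian noise suffice for a polynomial-time approximation scheme for multiclass linear classification. This holds for any number of classes, and the algorithm tolerates corruption of both features and labels.

The exponent in Theorem 1.3 is a large polynomial in $1/(\sigma\mu)$, which we have not optimized. Our family excludes discrete distributions and log-concave distributions with exponential tails, so it is incomparable with that of [DKM26]. The proper learner handles only label noise and loses a factor $\widetilde O(k^2/\sigma^2)$. It would be interesting to replace the Gaussian perturbation by random bit flips.

# Supplementary Material

Appendix A lists the standard tools we use. Appendix B proves the results of Section 2, and Appendix C proves Theorem 1.5.

## A Omitted Facts and Preliminaries

A *pseudo-expectation of radius $a$* is a linear functional $\tilde{\mathbf E}$ on polynomials of degree at most $2m$ in a vector variable $v$. It satisfies $\tilde{\mathbf E}1=1$, $\tilde{\mathbf E}q^2\ge0$ and $\tilde{\mathbf E}[(a^2-\|v\|^2)q^2]\ge0$ whenever the degrees permit. These functionals form a compact convex set described by a semidefinite program. The set includes evaluation at each point of norm at most $a$.

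**Fact A.1.** Within the degree bound, the following hold.

1. The Cauchy–Schwarz inequality holds for $\tilde{\mathbf E}$.
2. A univariate polynomial inequality valid on $\mathbb R$ may be applied to $v\cdot z$ under $\tilde{\mathbf E}$.
3. $\tilde{\mathbf E}[\|Pv\|^{2i}q^2]\le a^{2i}\,\tilde{\mathbf E}q^2$ for every orthogonal projection $P$.
4. For even $m'\le m$, the function $N(z)=(\tilde{\mathbf E}(v\cdot z)^{m'})^{1/m'}$ is a seminorm with $N(z)\le a\|z\|$. For a standard Gaussian $g$ on any subspace, $\mathbf EN(g)^{m'}\le(a\sqrt{m'})^{m'}$.

*Proof.* Item 1 follows from positivity. Item 2 holds because nonnegative univariate polynomials are sums of squares. Item 3 follows by induction from $a^2-\|Pv\|^2=(a^2-\|v\|^2)+\|v-Pv\|^2$.

For item 4, the second derivative of $N^{m'}$ in any direction is a positive multiple of the pseudo-expectation of a square. So $N^{m'}$ is convex, even and homogeneous, and $N$ is a seminorm. The two bounds follow from item 3 and $\mathbf E(v\cdot g)^{m'}=(m'-1)!!\,\|Pv\|^{m'}$, where $P$ projects onto the subspace. ∎

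**Fact A.2 (Talagrand's comparison theorem; [Ver18, Section 8.6]).** Let $x$ be $\sigma$-smoothed, and let $T$ be a bounded set containing $0$. There is a universal constant $C$ such that, with probability at least $1-2e^{-s^2}$,
$$\sup_{a\in T}a\cdot x\le C\Big(\mathbf E\sup_{a\in T}a\cdot g+s\sup_{a\in T}\|a\|\Big).$$
This uses only that $x$ is subgaussian up to a universal scaling.

**Fact A.3 (Gaussian measure; [LT91]).**

1. If $f$ is $L_0$-Lipschitz, then $\Pr[f(g)>\mathbf Ef(g)+L_0s]\le e^{-s^2/2}$.
2. If $\Pr[g\in A]\ge1/2$, then $\Pr[\mathrm{dist}(g,A)>s]\le e^{-s^2/2}$.
3. If $A=-A$, then $\Pr[g\in A+y]\ge e^{-\|y\|^2/2}\Pr[g\in A]$.

**Fact A.4 ([GJ95]).** Consider a family of subsets of $\mathbb R^d$ indexed by $s\ge d$ real parameters. Its VC dimension is $\mathrm{poly}(s)$ if membership is decided by $s$ arithmetic operations and comparisons. The same holds if membership is expressed by a formula with one block of at most $s$ quantified variables and at most $s$ polynomial inequalities of degree at most $s$.

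**Fact A.5 ([Zin03]).** Over $N$ rounds of linear payoffs with gradient norm at most $G$, on a convex set of diameter $O(1)$, online projected gradient ascent has average regret $O(G/\sqrt N)$.

## B Omitted Details from Section 2

### B.1 Proof of Lemma 2.2

For a pseudo-expectation of radius $1$, let $N$ be its seminorm of order $m'$, and define
$$Z=\{x:\ N(x-y)>K\sqrt{m'}\ \text{ for all }\|y\|\le K\sqrt R\}. \tag{4}$$

We first show that $D_x(Z)\le e^{-R}$ for every $\sigma$-smoothed $D_x$. Write $N(x)=\sup_{a\in T}a\cdot x$ with $T$ compact, convex and symmetric. Let $T_0=\{a\in T:\|a\|\le\sqrt{m'/R}\}$. Since $\mathbf EN(g)\le\sqrt{m'}$, Fact A.2 with $s=\sqrt{2R}$ gives $\sup_{a\in T_0}a\cdot x\le K\sqrt{m'}$ with probability at least $1-e^{-R}$. This fixes the universal constant $K$.

On that event, rescaling any $a\in T\setminus T_0$ into $T_0$ shows that $a\cdot x\le K\sqrt R\|a\|$. By the minimax theorem,
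$$\min_{\|y\|\le K\sqrt R}N(x-y)=\max_{a\in T}\big(a\cdot x-K\sqrt R\,\|a\|\big)\le K\sqrt{m'},$$
so $x\notin Z$.

The algorithm computes a saddle point of the convex–linear problem
$$\min_{\|x_i''\|\le K\sqrt R}\ \max_{\tilde{\mathbf E}}\ \sum_i\nu_i\,\tilde{\mathbf E}\big(v\cdot(x_i-x_i'')\big)^{m'}.$$
If the value is at most $(2K\sqrt{m'})^{m'}$, then taking $\tilde{\mathbf E}$ to be a point evaluation gives the required moment bound.

Otherwise the maximizer satisfies
$$\mathbf E_\nu\min_{\|y\|\le K\sqrt R}N(x-y)^{m'}>(K\sqrt{m'})^{m'}+1.$$
The integrand is at most $\rho^{m'}$, so $\nu(Z)\ge\rho^{-m}$. Thus $Z$ contains at least $p\zeta\rho^{-m}n=p_0n$ sample points. Since $e^{-R}=\epsilon p_0$, they form a witness. ∎

### B.2 Proof of Lemma 2.3

Let $c=\xi/(8\Gamma)$. Repeatedly draw $g$ and output a point of $\mathcal C$ nearest to $cg$ in $|\cdot|$.

By Markov's inequality, $\Pr[|cg|\le\xi/4]\ge1/2$. For a fixed $u\in\mathcal C$, Fact A.3 then gives $\Pr[|cg-u|\le\xi/4]\ge\frac12e^{-32\Gamma^2/\xi^2}$. On this event the output is within $\xi/2$ of $u$.

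Jensen's inequality gives $|y|\le2\Gamma\|y\|$ for all $y$. It therefore suffices to take a union bound over a Euclidean $\xi/(4\Gamma)$-net of $\mathcal C$, which needs at most $(12\Gamma/\xi)^N$ points. ∎

### B.3 Proof of Lemma 2.4

Appending a slab adds the row $a=J^\top u/\delta$ to $J$. Since $u\in V$ is a unit vector, $a^\top(J^\top J)^{-1}a=\delta^{-2}$. So $\det(J^\top J)$ is multiplied by $1+\delta^{-2}$. If $A$ is the matrix of the $r$ added rows, then $\det(I_r+AA^\top)=\det(I_d+A^\top A)\ge\delta^{-2r}$.

Given $x_0$, the vector $\ell=(\ell_1(x),\dots,\ell_r(x))$ is Gaussian with covariance $\sigma^2AA^\top$. Whatever its mean,
$$\Pr[\|\ell\|^2\le r]\le e^{r/2}\,\mathbf Ee^{-\|\ell\|^2/2}\le e^{r/2}\det(I_r+\sigma^2AA^\top)^{-1/2}\le(\sqrt e\,\delta/\sigma)^r .$$
The last step uses $\sigma\le1$. ∎

### B.4 Proof of Lemma 2.5

Compute both decompositions of Lemma 2.2, stopping if a witness is found, and compute the list $\mathcal L$. Set
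$$\gamma=\alpha\kappa,\qquad L=\frac m{22\tau},\qquad \beta=\frac1R\Big(\frac{\gamma}{1100\tau}\Big)^2,\qquad \lambda=\frac{16}{\beta\kappa}.$$
The choice of $m$ ensures that $5K\sqrt m\le L/8$ and $2^{-m/4}\le\gamma/1000$.

**A polynomial bump.** Let $\psi(y)=\big(\sin(\tau y/2)/(\tau y/2)\big)^2$ and $\Psi(y)=\int_0^y\psi$. The function $\psi$ is the Fourier transform of a probability density on $[-\tau,\tau]$, so $|\psi^{(i)}|\le\tau^i$. Also $|\Psi|\le\pi/\tau$, and $\psi\ge0.9$ on $[-1/\tau,1/\tau]$.

Let $Q_b$ be the Taylor polynomial of degree $m/2-1$ of $y\mapsto\Psi(b+y)$ at $0$, and put $W(y)=1+(y/L)^m$. For integers $l\in[m/4,m/2]$,
$$(\tau|y|)^l/l!\le(|y|/2L)^l\le2^{-m/4}\sqrt{W(y)}.$$
Taylor's theorem therefore gives, for all real $b,y$ and $i=0,1,2$,
$$|Q_b^{(i)}(y)-\Psi^{(i)}(b+y)|\le\tau^{i-1}2^{-m/4}\sqrt{W(y)}. \tag{5}$$
In particular, we have the polynomial inequalities
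$$Q_b^2\le16W/\tau^2,\qquad (Q_b')^2\le4W,\qquad (Q_b'')^2\le4\tau^2W. \tag{6}$$

**The relaxation.** For each $s\in\mathcal L$ and $\theta\in\delta_0\mathbb Z\cap[-2\rho',2\rho']$, put $b(z)=\delta_0\lfloor s\cdot z/\delta_0\rfloor-\theta$. Consider the pseudo-expectations of radius $2$ that satisfy
$$\tilde{\mathbf E}\,\mathbf E_\nu(v\cdot z)^m\le(L/8)^m,\qquad \tilde{\mathbf E}\Big[q(v)^2\Big(\mathbf E_\nu Q'_{b(z)}(v\cdot z)-\frac\alpha2\Big)\Big]\ge0\quad\text{for all linear }q. \tag{7}$$
If (7) is feasible, maximize $\log\det(I+\lambda M)$, where $M=\tilde{\mathbf E}vv^\top$. At the optimum, let $\Delta=\mathrm{tr}(M(I+\lambda M)^{-1})$. Note that $\mathrm{tr}\,M\le4$.

Suppose a $\delta_0$-slab $\{|u\cdot z-\theta^*|\le\delta_0\}$ has mass at least $\alpha$. Call $(s,\theta)$ *correct* for it if $s$ satisfies (1) for $u$ and $|\theta-\theta^*|\le\delta_0$. A correct pair exists. Put $v^*=u-s$. On the slab, $|b(z)+v^*\cdot z|\le3\delta_0=1/\tau$. Since $\psi\ge0$, (5) gives
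$$\mathbf E_\nu Q'_{b(z)}(v^*\cdot z)\ge0.9\alpha-2^{-m/4}\sqrt2\ge\alpha/2.$$
So evaluation at $v^*$ satisfies (7). First-order optimality of $M$ then gives $v^{*\top}(I+\lambda M)^{-1}v^*\le\Delta$.

**Case 1: $\Delta\le\kappa$.** Let $H$ be spanned by $s$ and the eigenvectors of $M$ with eigenvalue above $1/\lambda$. Then $\dim H\le4\lambda+1$. Using the decomposition with $m'=2$, apply Lemma 2.3 with
$$\mathcal C=\{u'\in V:\|u'\|\le1,\ \mathrm{dist}(u',H)\le\sqrt{2\kappa}\},\qquad |y|=\|P_Hy\|+\|y\cdot z''\|_{L^2(\nu)},\qquad \xi=\sqrt\kappa.$$
We may take $\Gamma=\sqrt{4\lambda+1}+2K\sqrt R$, so the net has polynomial size. For each nonzero net point $u'$, test the $\delta$-slab $\{|u'\cdot z-\theta|\le\delta\|u'\|\}$, and return it if its mass is at least $\alpha/2$.

If $(s,\theta)$ is correct, some test succeeds. Indeed, $v^{*\top}(I+\lambda M)^{-1}v^*\le\kappa$ implies $u\in\mathcal C$. Its nearest net point $u'$ satisfies $\|u-u'\|\le\sqrt\kappa+2\sqrt{2\kappa}\le4\sqrt\kappa$. Hence $\|u'\|\ge1/2$ and
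$$\|(u-u')\cdot z\|_{L^2(\nu)}\le2\sqrt2K\cdot4\sqrt\kappa+\sqrt\kappa\le13K\sqrt\kappa.$$
By Chebyshev's inequality, $|(u-u')\cdot z|\le\delta/4$ outside a set of mass $\alpha/2$. Therefore $|u'\cdot z-\theta|\le\delta/4+2\delta_0\le\delta\|u'\|$ on a set of mass at least $\alpha/2$.

**Case 2: $\Delta>\kappa$.** We construct a witness, whether or not $(s,\theta)$ is correct.

Let $U$ be spanned by the eigenvectors of $M$ with eigenvalue at most $\beta$. The other eigenvalues contribute at most $4/(\beta\lambda)=\kappa/4$ to $\Delta$, so $\mathrm{tr}(P_UM)\ge3\kappa/4$.

Let $G\subseteq U$ consist of the vectors $(y,0)\in U$ that are orthogonal to $s$ and satisfy $Jy=(y,0)$. Its codimension in $U$ is at most $2r+1$. Writing $P=P_G$, we get
$$\tilde{\mathbf E}\|Pv\|^2\ge3\kappa/4-(2r+1)\beta\ge\kappa/2.$$

Let $N$ be the seminorm of order $m$ of $\tilde{\mathbf E}$, and define
$$\overline W(z)=1+(N(z)/L)^m,\qquad \Phi(z)=\tilde{\mathbf E}\big[\|Pv\|^2Q'_{b(z)}(v\cdot z)\big],$$
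$$Z=\{x:\ \|z(x)\|\le\rho',\ \ N(z(x))\le L/4,\ \ \Phi(z(x))\ge\gamma/8\}. \tag{8}$$
Only polynomially many values of $b$ occur in (8), so Fact A.4 applies to these sets.

By (6) and Fact A.1, $|\Phi|\le8\overline W^{1/2}$, which is below $12$ wherever $N\le L$. By (7),
$$\mathbf E_\nu\Phi\ge\gamma/4,\qquad \mathbf E_\nu\overline W\le2,\qquad \nu(N>L/4)\le2^{-m}.$$
By Cauchy–Schwarz, the points with $N>L/4$ contribute at most $12\cdot2^{-m/2}\le\gamma/16$ to $\mathbf E_\nu\Phi$. Hence $\gamma/4\le\gamma/16+\gamma/8+12\,\nu(Z)$, which gives $\nu(Z)\ge\gamma/192\ge\rho^{-m}$. So $Z$ contains at least $p_0n$ sample points. They form a witness by the following claim.

**Claim B.1.** *Every $\sigma$-smoothed distribution gives $Z$ mass at most $e^{-R}$.*

*Proof.* Condition on $x_0$ and on the component of the noise orthogonal to $\{y:(y,0)\in G\}$. Then $z=z_0+\sigma g$, where $g$ is standard Gaussian on $G$. Since $G\perp s$, the value $b=b(z)$ is constant. Put $\varphi(g)=\Phi(z_0+\sigma g)$, and define three convex subsets of $G$:
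$$A_0=\{g:N(z_0+\sigma g)\le L/4\},\qquad A=\{g:N(z_0+\sigma g)\le L\},\qquad A_1=\{g:N(g)\le L/4\}.$$
We must bound $\Pr[g\in A_0,\ \varphi(g)\ge\gamma/8]$, so we may assume $\Pr[g\in A_0]>e^{-R}$.

*Step 1: $\varphi$ varies slowly on $A$.* At a point of $A$, for a unit vector $y\in G$, Cauchy–Schwarz and (6) give
$$|\partial_y\varphi|=\sigma\big|\tilde{\mathbf E}[(v\cdot y)\|Pv\|^2Q_b''(v\cdot z)]\big|\le\sqrt\beta\cdot\sqrt{16\cdot4\tau^2\cdot2}\le L_0:=12\tau\sqrt\beta.$$
Since $A$ is convex, $\varphi|_A$ extends to an $L_0$-Lipschitz function $\tilde\varphi:G\to[-12,12]$. The choice of $\beta$ gives $L_0\sqrt{2R}\le\gamma/64$.

*Step 2: a short shift moves most of the Gaussian into $A$.* By Fact A.1, $\mathbf EN(g)^m\le(2\sqrt m)^m\le(L/8)^m$. Thus $\Pr[g\notin A_1]\le2^{-m}$. By Fact A.3, there are $g_0\in A_0$ and $g_1\in A_1$ whose difference $y=g_0-g_1$ has norm at most $\sqrt{2R}$. Then $N(z_0+\sigma y)\le L/2$, so $y+A_1\subseteq A$. Minkowski's inequality also gives $\mathbf E\,\overline W(z_0+\sigma y+\sigma g)\le1+(5/8)^m\le2$.

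*Step 3: the shifted mean is small.* Gaussian integration by parts is a polynomial identity in $v$, so it holds under $\tilde{\mathbf E}$. Combined with Cauchy–Schwarz and (6), it gives
$$\mathbf E\,\varphi(y+g)=\frac1\sigma\,\mathbf E\,\tilde{\mathbf E}\big[(v\cdot g)\,Q_b\big(v\cdot(z_0+\sigma y+\sigma g)\big)\big]\le\frac{2\sqrt{32}}{\sigma\tau}\le\frac\gamma{32}.$$
By Step 2,
$$\mathbf E\,|\tilde\varphi-\varphi|(y+g)\le\mathbf E\big[(12+8\overline W^{1/2})\,\mathbb 1\{g\notin A_1\}\big]\le24\cdot2^{-m/2}\le\frac\gamma{32}.$$

Undoing the shift gives $\mathbf E\,\tilde\varphi(g)\le\gamma/16+L_0\|y\|\le5\gamma/64$. By Fact A.3, $\tilde\varphi(g)\le6\gamma/64<\gamma/8$ except with probability $e^{-R}$. Since $\tilde\varphi=\varphi$ on $A_0$, the claim follows. ∎

If no pair $(s,\theta)$ yields a slab or a witness, the algorithm declares $\nu$ regular. This is correct, because a $\delta_0$-slab of mass at least $\alpha$ has a correct pair, and that pair yields one of the two. ∎

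### B.5 Proof of Theorem 2.6

Run Algorithm 1. Each distribution passed to Lemma 2.5 is $p\zeta$-dense. Each child has mass at least $\alpha\zeta/2$, and nodes of equal depth are disjoint. So there are at most $3r/(\alpha\zeta)$ nodes.

**Step 2 returns a witness.** The returned set has at least $p\zeta n$ points. By Lemma 2.4, it lies in an intersection of $r$ slabs whose mass under any $\sigma$-smoothed distribution is at most
$$(\sqrt e\,\alpha^2/64)^r\le2^{-r}(\alpha/4)^{2r}\le\epsilon p\zeta.$$
From now on, assume that no witness is returned.

**Little mass is discarded.** Measure each node when it is created. The $i$-th child of a node $S$ has mass at most $(1-\alpha/2)^{i-1}\nu(S)$. Hence the square roots of the children's masses sum to at most $(4/\alpha)\sqrt{\nu(S)}$. Each node discards at most $\min(\zeta,\nu(S))\le\sqrt{\zeta\,\nu(S)}$. The total discarded mass is therefore at most
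$$\sqrt\zeta\,\sum_{j=0}^r(4/\alpha)^j\le\alpha/2.$$

**The features.** For each leaf $S$, with its lift $z$ and list $\mathcal L$, include in $\mathcal F$ all functions
$$\mathbb 1\{x\in S,\ \|x\|\le\rho\}\cdot\prod_{a=1}^{t'}\mathbb 1\{\lfloor s_a\cdot z\rfloor=n_a\}\cdot(\text{a monomial of degree}<m\text{ in }z/\rho').$$
Here $0\le t'\le t$, $s_a\in\mathcal L$, and each integer $n_a$ ranges over its at most $3\rho'$ possible values. This family has the stated size, range and evaluation cost.

**Approximation on a leaf.** Let $f$ be the indicator of an intersection of at most $t$ halfspaces. A constant constraint can be omitted, or else it makes $f$ zero. Write the remaining affine functions as $u_a\cdot z-\theta_a$ with unit $u_a\in V$. Norms below refer to $\nu$ conditioned on the leaf.

Let $\Psi_1$ be the function $\Psi$ of Appendix B.4 with $\tau$ replaced by $\tau_1=2\tau/\alpha$. Put $\chi=\frac12+\frac{\tau_1}{2\pi}\Psi_1$. Then $0\le\chi\le1$ and $|\chi^{(i)}|\le\tau_1^i$. For $|y|>\delta_0$, the value $\chi(y)$ is within $2/(\pi\tau_1\delta_0)\le\alpha$ of $\mathbb 1\{y>0\}$. Since the leaf is regular,
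$$\Big\|f-\prod_a\chi(u_a\cdot z-\theta_a)\Big\|_{L^1}\le2t\alpha.$$

Choose $s_a$ for $u_a$ by (1). Put $n_a=\lfloor s_a\cdot z\rfloor$ and $y_a=u_a\cdot z-n_a$, so that $\|y_a\|_{L^m}\le6K\sqrt m$. Expand $\prod_a\chi(n_a-\theta_a+y_a)$ in the variables $y_a$ to total degree $m-1$. The remainder is at most $(\tau_1\sum_a|y_a|)^m/m!$. Its expectation is at most
$$(6eKt\tau_1/\sqrt m)^m\le2^{-m}\le\alpha/2.$$

For fixed integers $n_a$, the expansion is a polynomial in $z/\rho'$ whose coefficients have $\ell_1$ norm at most $(3t\tau_1\rho'\sqrt{d+r})^m$. Summing over these integers and over the leaves gives a combination of $\mathcal F$ with coefficient norm at most
$$\Lambda=\frac{3r}{\alpha\zeta}\,(3\rho')^t\,\big(3t\tau_1\rho'\sqrt{d+r}\big)^m,$$
which is polynomial. Including the discarded mass, its $L^1(\nu)$ error is at most $\alpha/2+2t\alpha+\alpha/2\le t^{-2}$. ∎

## C Omitted Details from Section 4

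### C.1 Proof of Theorem 1.5

This appendix has its own parameters. For a large universal constant $C$, set
$$p=\frac\epsilon{k^2},\qquad r=\lceil\log_2(8/p)\rceil,\qquad \delta=\frac\sigma4,\qquad B=C\sqrt{\log\frac k{\epsilon\sigma}}\ge\sqrt r,\qquad a=\frac{\delta^2}{128rB^2}.$$
Fix a $k$-MLC $f^*$ with error at most $\mathrm{opt}+\epsilon a/k^2$. After a small perturbation, we may assume that its weight vectors are distinct.

For $n=\mathrm{poly}(d,k,1/\epsilon,1/\sigma)$, the following hold with probability $0.99$.

- (a) The empirical error of every $k$-MLC is within $\epsilon a/k^2$ of its true error.
- (b) Every intersection of $r$ slabs has empirical mass within $p/8$ of its true mass.
- (c) For all $\|u\|\le1$, we have $\frac1n\sum_i(|u\cdot x_i|-B)_+^2\le pa^2/2048$.
- (d) Every sample point has norm at most $\mathrm{poly}(nd)$ and is at distance $\Omega(\sigma/(nk^2))$ from every pairwise boundary of $f^*$.

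Items (a) and (b) are VC bounds. In (c), the expectation is $e^{-\Omega(B^2)}$, and Bernstein's inequality on a net gives uniformity. Item (d) holds because $\mathbf E\|x\|^2\le5d$ and every one-dimensional marginal has density at most $1/\sigma$.

Let $o$ be the empirical error of $f^*$. Let $\mathcal W$ be the set of parameters in $[-1,1]^{k(d+1)}$ that classify correctly, with strictly positive margin, every example that $f^*$ classifies correctly.

By (d), each such example lies in a grid cube on which $f^*$ is constant with strict margin, and whose vertices have polynomial bit length. Requiring the same label, with strict margin, at all these vertices defines a nonempty open rational cone. Its intersection with $[-1,1]^{k(d+1)}$ lies in $\mathcal W$. Hence $\mathcal W$ has volume at least $2^{-\mathrm{poly}(n)}$ [GLS88].

**Lemma C.1 (Separation).** *Given a $k$-MLC with empirical error at least $64k^2o/a+\epsilon$, one can compute in polynomial time, without knowing $o$, a hyperplane separating its parameters from $\mathcal W$.*

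*Proof.* Let $S$ be the largest set of mistakes with a common label $i$ and a common prediction $j$. Then $|S|\ge(64o/a+p)n$.

While some unit $u\in V$ has $\mathrm{Var}_S(u\cdot z)\le\delta^2/(2r)$, restrict $S$ to the $\delta$-slab centered at the mean of $u\cdot z$, and append that slab. Such a $u$ is found by an eigenvector computation. By Chebyshev's inequality, each step keeps at least a $1-1/(2r)$ fraction of $S$. After $r$ steps, at least $pn/2$ points would remain, whereas Lemma 2.4 and (b) allow at most $(2^{-r}+p/8)n\le pn/4$. So the process stops earlier, with at least half of the original points. Expectations below are over this final set.

Take any classifier in $\mathcal W$, and consider its score for $i$ minus its score for $j$. This affine function is positive on all but an $a/32$ fraction of $S$. We show that its mean is positive. This is clear if it is constant. Otherwise, rescale it to $\phi=u\cdot z-\theta$ with unit $u\in V$.

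By (c) and $\sqrt r\le B$, we have $|u\cdot z|\le2B+\xi$, where $\xi\ge0$ and $\mathbf E\xi^2\le(a/32)^2$. Put $Y=2B+|\theta|$, so that $|\phi|\le Y+\xi$.

We claim that $\mathbf E\phi^2\ge aY^2$. If $|\theta|<6B$, this follows from $\mathrm{Var}(\phi)>\delta^2/(2r)=64aB^2$. If $|\theta|\ge6B$, it follows from $|\mathbf E\phi|\ge|\theta|-3B\ge3Y/8$.

Pointwise, $\phi^2\le2Y|\phi|+4\xi^2$. Hence $\mathbf E|\phi|\ge aY/4$, and so
$$\mathbf E\phi\ge\mathbf E|\phi|-2\Big(\frac{aY}{32}+\mathbf E\xi\Big)\ge\frac{aY}8>0.$$

Let $\bar x$ be the mean of $S$. Every classifier in $\mathcal W$ satisfies $(w_i-w_j)\cdot\bar x+c_i-c_j>0$. The given classifier does not, since it predicts $j$ throughout $S$. ∎

Run the ellipsoid method with this procedure for polynomially many steps, stopping early if the empirical error falls below $\epsilon$. Output the iterate of least empirical error.

If every iterate had error at least $64k^2o/a+\epsilon$, every cut would preserve $\mathcal W$, contradicting its volume bound. By (a), the output therefore has error at most $64k^2\,\mathrm{opt}/a+O(\epsilon)$. Since $1/a=O(\sigma^{-2}\log^2(k/(\epsilon\sigma)))$, rescaling $\epsilon$ proves Theorem 1.5. ∎
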